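# Off-Path Best Responses Decide the Cost of Warm Starting Double Oracle in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Oracle (DO) methods solve an Extensive-Form Game (EFG) through a growing sequence of $k$ restricted games. To reduce the dependence on $k$, Tang et al. (2024) proposed carrying regrets and cumulative strategies from each restricted game to the next, but gave no guarantee for this warm start. We show that its complexity is governed by a choice that the definition of a best response leaves free: the actions at information sets that the response itself never reaches.

If the oracle is exact on its own path and has error $\delta$ elsewhere, warm starting reaches exploitability $\epsilon$ within a polynomial times $(1+4\delta/\epsilon)^k$ iterations. For $\delta=0$, the factor $k$ disappears from the sample complexity. The exponential term cannot be avoided. In a game with three information sets, an exact oracle that adds only the actions on its own path forces $\epsilon^{-\Omega(k)}$ iterations, for every expansion frequency and even at a fixed small $\epsilon$. Cold starting solves the same game in polynomial time. We also prove lower bounds for intermediate $\delta$, treat stochastic regret minimizers, and show that clipping negative regrets restores polynomial complexity under every exact oracle.

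## 1 Introduction

Counterfactual Regret Minimization (CFR) approximates a Nash Equilibrium (NE) by repeatedly traversing the game tree (Zinkevich et al., 2007). DO methods confine these traversals to a restricted game, which they enlarge with Best Responses (BRs) (McMahan et al., 2003; McAleer et al., 2021).

The Regret-Minimizing Double Oracle (RMDO) framework of Tang et al. (2024) describes such a method by its frequency function, the number of iterations between BR computations. Their adaptive instance, AdaDO, has sample complexity $\tilde O(k|A|X^3/\epsilon^2)$, where $X$ counts the information sets of the final restricted game. They attribute the factor $k$ partly to restarting CFR at each expansion. Their remedy is to keep the stored regrets and cumulative strategies, and they support it by experiments.

A BR is optimal as a whole, so it may behave arbitrarily after an action that it does not take. This freedom plays no part in the analysis of cold starting. Under warm starting, however, the regret of an action keeps a record of the continuations that used to be available below it. We therefore ask:

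> ***Q: Does it matter what the best response does at the information sets it never reaches?***

It can make the difference between polynomial and exponential time. Call an exact oracle $\delta$-accurate if it also supplies a continuation within $\delta$ of optimal at every information set of the restricted game. We prove that warm starting needs at most

$$
O\Big(\frac{|A|^3X^2}{\epsilon^2}+\frac{km}{\epsilon}\Big)\cdot\Big(1+\frac{4\delta}{\epsilon}\Big)^{k-1}
$$

iterations, where $m$ is the largest gap between BR computations.

We then show that the last factor is necessary, up to a constant in the exponent, in three regimes:

- for arbitrary exact oracles, at every $k$ and every sufficiently small $\epsilon$;
- for every $\delta$, when $\epsilon\le k^{-2}$;
- for every $\delta\le1/k$, at every sufficiently small $\epsilon$.

The lower bounds hold for all frequency functions, including that of AdaDO. To our knowledge, these are the first upper and lower bounds for this warm start. Table 1 collects the results, which are entirely theoretical.

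**Table 1.** Iterations needed to reach exploitability $\epsilon$. All oracles are exact. The first row is due to Tang et al. (2024).

| Start | Off-path error | Upper bound | Lower bound |
|---|---|---|---|
| Cold | any | $O(k\lvert A\rvert X^2/\epsilon^2+km)$ | |
| Warm | $0$ | $T_0=O(\lvert A\rvert^3X^2/\epsilon^2+km/\epsilon)$ | |
| Warm | $\delta$ | $T_0(1+4\delta/\epsilon)^{k-1}$ | $(1+\min\{\delta,1/k\}/\epsilon)^{\Omega(k)}$ |
| Warm | any | $T_0(1+8/\epsilon)^{k-1}$ | $\epsilon^{-\Omega(k)}$ |
| Warm, clipped | any | $O(k^2\lvert A\rvert X^2/\epsilon^2+km/\epsilon)$ | |

## 2 Preliminaries and Related Works

### 2.1 Two-Player Extensive-Form Games

We consider finite two-player zero-sum EFGs with perfect recall and payoffs in $[-1,1]$. The set of information sets (infosets) is $S$, each infoset has at most $|A|$ actions, and the horizon is $H$. We identify a strategy with its **realization plan**, which gives the product of the player's own probabilities along each of that player's action sequences.

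Fix a player and an opponent plan $y$. Let $P(s;y)$ be the probability of reaching the infoset $s$ when the player plays to reach it. The **counterfactual value** $v(s,\pi;y)$ is $P(s;y)$ times the player's conditional expected payoff from following $\pi$ at and below $s$. It is linear in $y$, so we also apply it to sums of plans. Put

$$V(s;y)=\max_\pi v(s,\pi;y).$$

We give each player a dummy initial infoset $\varnothing$ with one action. A **best response** attains $V(\varnothing;y)$. A **counterfactual best response** attains $V(s;y)$ at every $s$ (Burch et al., 2014), and backward induction finds a pure one. The **exploitability** $e(\pi)$ is the sum of the two players' best-response values against $\pi$.

### 2.2 Regret Minimization and Stochastic Regret Minimization

At iteration $t$, the instantaneous regret $r_t(s,a)$ is the gain in counterfactual value from playing $a$ at $s$ and following the current strategy afterwards. CFR adds it to a **stored regret** $Q_t(s,a)$. The next iteration plays proportionally to the positive parts $Q_t^+(s,\cdot)$. Both players update simultaneously.

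Since $\sum_aQ_{t-1}^+(s,a)r_t(s,a)=0$, the norm $\|Q_t^+(s,\cdot)\|_2$ never decreases, and its square grows by at most $\sum_ar_t(s,a)^2$ per iteration. Suppose that actions enter with stored regret $\vartheta>0$, that at most $n$ have entered at $s$, and that $|r_t|\le L$. Then

$$Q_t(s,a)\le\sqrt{n(\vartheta^2+L^2t)}.\tag{1}$$

Moreover, some stored regret at $s$ is always positive. An action with nonpositive stored regret therefore has probability zero.

A **stochastic regret minimizer** replaces $r_t$ by a conditionally unbiased estimate. We assume that the estimate is bounded in absolute value by some $\Lambda\ge2$ and satisfies the same orthogonality identity. Outcome-sampling Monte-Carlo CFR with a fixed exploration rate is an example (Lanctot et al., 2009). Cumulative strategies are maintained exactly throughout.

### 2.3 Double Oracle Methods and Warm Starting

Extensive-Form DO (McAleer et al., 2021), Online DO (Dinh et al., 2022) and the analysed instances of RMDO treat each restricted game as a new problem.

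Earlier warm starts with guarantees compute suitable initial values. Brown and Sandholm (2015a, 2016a) do this when adding actions to an abstraction and when starting from a given strategy. Their pruning method (2016b) rebuilds regrets from counterfactual best responses. Virtual Double Oracle (Wang et al., 2026) reconstructs multiplicative weights in normal form and bounds regret against the discovered population. The rule studied here performs no reconstruction. Kovařík et al. (2019) distinguish on-path from counterfactual optimality in a different setting, depth-limited solving.

Our proofs use three earlier ideas.

- Charging each new leader against its predecessor is familiar from learning with few leading experts (Gofer et al., 2013).
- The long inactivity of an action with negative regret is the basis of regret-based pruning (Brown and Sandholm, 2015b).
- Our hard game is built on a larger-number-wins game, as used by Zhang and Sandholm (2024).

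Zhang and Sandholm make the number of DO rounds exponential. Here that number is linear in the number of actions, and the time between rounds grows exponentially.

## 3 Warm-Started Regret-Minimizing Double Oracle

A **population** $\Pi$ is a set of admitted infoset–action pairs. An infoset is **open** if all of its owner's earlier actions leading to it are admitted. Pairs are admitted only at open infosets, and every open infoset has at least one. The **restricted game** consists of the histories reachable through admitted actions. We write $V^\Pi(s;y)$ for the best counterfactual value that uses only admitted actions.

**Algorithm 1: RMDO with the warm start of Tang et al. (2024, Section 4.1).**

1. Admit best responses to uniform play.
2. For $t=1,2,\dots$:
   - Run one CFR iteration in the restricted game, and add the realization plans to the cumulative strategies.
   - Normalize the cumulative strategies at each infoset to obtain $\bar\pi^t$.
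   - If $t$ is a **check**, call both oracles against $\bar\pi^t$ and admit their actions.

Each admitted pair starts with stored regret and cumulative strategy $\vartheta$. Nothing is ever reset.

We assume $0<\vartheta\le1/(|S||A|)$. The checks may follow any schedule, which covers every frequency function. A check that does not enlarge the restricted game leaves the population unchanged. All other checks are **expansions**.

**Definition 1 (Off-path accuracy).** An oracle is **$\delta$-accurate** if, after every check against a plan $y$, the population satisfies

$$V^\Pi(\varnothing;y)=V(\varnothing;y),\qquad V^\Pi(s;y)\ge V(s;y)-\delta P(s;y)\quad\text{for all open }s.$$

Every exact oracle is $2$-accurate, and counterfactual best responses are $0$-accurate. If each player moves at most once, every exact oracle is $0$-accurate. The question is thus specific to sequential play.

**Definition 2 (Lazy and path oracles).** Let $\beta$ be a pure counterfactual best response. The **$\delta$-lazy oracle** admits the actions that $\beta$ can reach from $\varnothing$. It also admits those that $\beta$ can reach from any open infoset where the inequality in Definition 1 fails. For $\delta=2$ the second rule never applies, and we call this the **path oracle**.

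The $\delta$-lazy oracle is exact and $\delta$-accurate. The path oracle corresponds to a best response that keeps an already admitted action wherever its own earlier choices make the decision irrelevant.

### 3.1 Convergence Guarantee and Sample Complexity

Consider the first $T$ iterations. Let $k$ be the number of restricted games used. Let $X$ and $N$ be the numbers of infosets and admitted pairs in the last one. Each expansion adds a pair, so $k\le N\le|A|X$.

**Theorem 3.** Suppose that the oracle is $\delta$-accurate and that a check occurs at least once every $m$ iterations. If $e(\bar\pi^t)>\epsilon$ for all $t\le T$, then

$$T\le T_0\Big(1+\frac{4\delta}{\epsilon}\Big)^{k-1},\qquad T_0=\frac{144|A|N^2}{\epsilon^2}+\frac{64km}{\epsilon}.$$

Tang et al. charge at most $X$ for each iteration and each check. AdaDO's frequency function has $m=O(\sqrt{|A|}X/\epsilon)$, which gives the following.

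**Corollary 4.** With counterfactual best responses, warm-started AdaDO has sample complexity $O(|A|^3X^3/\epsilon^2)$.

This improves on their bound when $k\gg|A|^2$. As in their work, $X$ refers to the restricted game that the run actually produces, and it can depend on the oracle.

### 3.2 Exponential Lower Bound for Every Frequency Scheme

**Theorem 5.** There are absolute constants $c,\epsilon_0>0$ with the following property. Let $K\ge4$ be even, $0<\epsilon\le\epsilon_0$, $0\le\delta\le2$ and $0<\vartheta\le\epsilon/(50K^2)$. Then there is a game with three infosets and at most $4K$ actions at each on which Algorithm 1, with the $\delta$-lazy oracle and any schedule of checks, uses fewer than $4K$ restricted games and satisfies:

**(a)** $e(\bar\pi^t)>2\epsilon$ for all $t\le\big(1+c\min\{\delta,1/K\}/\epsilon\big)^{K/2}$.

**(b)** If $\delta=2$, then $e(\bar\pi^t)>2\epsilon$ for all $t\le(c/\epsilon)^{K-1}$.

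**The game.** We take $\epsilon_0\le1/100$ and set $\lambda=\min\{1/4,K\delta\}$.

Player 1, the maximizer, picks either a *safe row* $\sigma_0,\dots,\sigma_{K-1}$ or the action $\mathsf{risk}$. After $\mathsf{risk}$, she picks a *risky row* $\rho_1,\dots,\rho_K$ at a second infoset. Player 2 observes nothing and picks a *column* among $d_0,\dots,d_{K-1},c_1,\dots,c_K$. Arrange the rows and columns in the chain

$$d_0,\ \sigma_0,\ c_1,\ \rho_1,\ d_1,\ \sigma_1,\ c_2,\ \rho_2,\ \dots,\ d_{K-1},\ \sigma_{K-1},\ c_K,\ \rho_K.$$

Let $M_n=\min\{K,n^2\}$. Give each row other than $\sigma_0$ a height $h\in[3\epsilon,4\epsilon]$, strictly decreasing along the chain, such that

$$h(\sigma_{n-1})-h(\rho_n)\ge\frac{\epsilon}{4M_n}\qquad(2\le n\le K).$$

This is possible because $\sum_{n=2}^K1/M_n<2$. The base payoff $b$ is as follows.

| | Column earlier than the row | Column later than the row |
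|---|---|---|
| $\sigma_0$ | $1/4$ | $0$ |
| $\sigma_n$, $n\ge1$ | $h(\sigma_n)$, plus $\epsilon$ against $c_n$ | $0$ |
| $\rho_n$ | $h(\rho_n)$, plus $\epsilon$ against $c_n$ | $-\lambda$ |

Number the columns $j=0,\dots,2K-1$ in chain order. Player 1 receives $b$ plus a *toll* $j\epsilon^2/K^2$. Tolls are at most $2\epsilon^2/K$ and do not affect her regrets or best responses. All payoffs so far lie in $[-1/4,1/4]$.

To fix the initialization, add $2K$ dummy columns and $2K$ dummy actions at player 1's first infoset.

- A dummy column pays $1$ against $\sigma_0$ and $1/2$ against the other real rows.
- A dummy row pays $-1$ against $d_0$ and $-1/2$ against the other real columns.
- Two dummies pay $0$.

The unique best responses to uniform play are then $\sigma_0$ and $d_0$. A dummy is never a best response to real actions, so dummies play no further part.

**Why warm starting stalls.** Once player 2 moves to $c_n$, every admitted risky row loses $\lambda$ per iteration. The row $\rho_n$ would avoid this loss, but for a while $\sigma_{n-1}$ is slightly better against the average. The best response therefore avoids $\mathsf{risk}$, and the path oracle does not supply $\rho_n$.

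During this wait, $\mathsf{risk}$ accumulates negative regret at rate $\lambda$. After $\rho_n$ arrives, the deficit is repaid at rate $O(\epsilon)$, and the run cannot advance until it has been repaid. Each wait thus causes a stall about $\lambda/\epsilon$ times as long, and that stall lengthens the next wait.

### 3.3 Comparison to Cold Starting

On this game, cold-started CFR solves a restricted game to accuracy $\epsilon$ in $O(K/\epsilon^2)$ iterations. At the next check, either the game expands or the current average has exploitability at most $\epsilon$ in the full game.

Fix a small $\epsilon$ and use AdaDO's frequency function. Three nearly identical algorithms then behave as follows on the game of Theorem 5(b).

| Algorithm | Iterations |
|---|---|
| Cold start, path oracle | $O(K^2)$ |
| Warm start, counterfactual oracle | $O(K^3)$ |
| Warm start, path oracle | $2^{\Theta(K)}$ |

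For fixed $k$, Theorems 3 and 5(b) give the path oracle a worst-case rate of $t^{-\Theta(1/k)}$. This has the same form as the rate of fictitious play under adversarial tie-breaking (Daskalakis and Pan, 2014).

## 4 Double Oracle with Clipped Regrets and Stochastic Regret Minimizer

### 4.1 Clipped Warm Starting

An oracle trained on its own trajectories may have no off-path guarantee. In that case it is enough to forget negative regrets at expansions, as CFR$^+$ does at every iteration (Tammelin, 2014).

**Proposition 6.** Modify Algorithm 1 by replacing $Q$ with $Q^+$ at each expansion. With any exact oracle, and a check at least once every $m$ iterations,

$$e(\bar\pi^T)\le3kX\sqrt{|A|/T}+16km/T.$$

### 4.2 Stochastic Regret-Minimizing Double Oracle

The dependence on the oracle persists under sampling.

**Theorem 7.** Run Algorithm 1 with a stochastic regret minimizer, and let $q\in(0,1)$. Each statement holds with probability at least $1-q$.

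**(a)** Theorem 3 holds with $T_0=\tilde O(\Lambda^2|A|N^2/\epsilon^2+km/\epsilon)$, where $\tilde O$ hides logarithms in $|S|$, $|A|$, $\Lambda$, $1/\epsilon$ and $1/q$.

**(b)** In the setting of Theorem 5(b), fix $K$, $\Lambda$ and $q$. Reaching exploitability $\epsilon$ takes $\Omega(\epsilon^{-(K-2)})$ iterations as $\epsilon\to0$.

Charge $H$ for a sampled iteration, as Tang et al. do. With counterfactual best responses and AdaDO's frequency function, (a) gives sample complexity $\tilde O(\Lambda^2H|A|^3X^2/\epsilon^2)$. Their stochastic bound, which suppresses $\Lambda$, is $\tilde O(kH|A|X^2/\epsilon^2)$. With the path oracle, (b) rules out every polynomial bound.

## 5 Conclusion

Warm starting removes the factor $k$ when the oracle returns counterfactual best responses. With other exact oracles it can be exponentially slower than restarting, and no frequency function prevents this. An implementation that carries regrets across restricted games should therefore either optimize off the path or clip negative regrets.

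Two gaps remain. The exponent for the path oracle lies between about $k/4$ and $k$. Also, when $\epsilon>k^{-2}$, our bounds do not match for all intermediate errors $\delta>1/k$.

## Appendix A: Notations

| Notation | Meaning |
|---|---|
| $\Pi_t$ | Population used in iteration $t$ |
| $\tau(s,a)$, $\tau(s)$ | Check that admits $(s,a)$ or opens $s$; equal to $0$ at initialization |
| $\tau_1<\dots<\tau_{k-1}$ | Expansion times before $T$ |
| $y_t$, $Y_t$, $\bar y_t$ | Opponent's plan, the sum $\sum_{u\le t}y_u$, and the opponent's plan in $\bar\pi^t$ |
| $v_t(s)$ | Counterfactual value of the current strategy at iteration $t$ |
| $R_t(s,a)$ | Exact regret since admission, $\sum_{\tau(s,a)<u\le t}r_u(s,a)$ |
| $\ell_t(s)$ | Shortfall of the population, $V(s;Y_t)-V^{\Pi_t}(s;Y_t)$ |

## Appendix B: Proofs

### B.1 Upper Bounds

Call a family $I$ of one player's infosets **parallel** if a single pure strategy plays to all of them and none precedes another. Visits to its members are disjoint events, so $\sum_{s\in I}P(s;y)\le1$ for every plan $y$.

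**Lemma 8.** For every parallel family $I$ and every continuation $\pi$,

$$\Big|\sum_{s\in I}v(s,\pi;t\bar y_t)-\sum_{s\in I}v(s,\pi;Y_t)\Big|\le2.$$

*Proof.* Take an opponent infoset with $n$ admitted actions, and let $W/t$ be the opponent's own probability of reaching it under $Y_t/t$. There, $\bar y_t$ plays uniformly with probability $n\vartheta/(W+n\vartheta)$ and otherwise follows $Y_t/t$.

Couple the two strategies until the first uniform draw. Such a draw occurs with probability at most

$$\sum\frac Wt\cdot\frac{n\vartheta}{W+n\vartheta}\le\frac{\vartheta|S||A|}{t}\le\frac1t,$$

where the sum is over the opponent's open infosets. For a plan $y$, the quantity $\sum_{s\in I}v(s,\pi;y)$ is the expectation of a variable in $[-1,1]$. The claim follows. ∎

**Lemma 9.** For every parallel family $I$ of infosets open in $\Pi_t$, we have $\sum_{s\in I}\ell_t(s)\le\delta t+6m$. Moreover, $\ell_t(\varnothing)\le6m$.

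*Proof.* Let $t'$ be the last check before $t$, so that $t-t'\le m$. If there is none, take $t'=0$ and $t'\bar y_{t'}=0$. By Definition 1, the total shortfall of $\Pi_t$ on $I$ against $t'\bar y_{t'}$ is at most $\delta t'$. At $\varnothing$ it is zero.

By Lemma 8, replacing $t'\bar y_{t'}$ with $Y_t$ changes $\sum_{s\in I}v(s,\pi;\cdot)$ by at most $m+2$ for every $\pi$. The restricted and unrestricted maxima thus each change by at most $m+2\le3m$. ∎

**Lemma 10.** Fix $t\le T$ and put $R^*(s,a)=\max_{\tau(s,a)\le u\le t}R_u(s,a)\ge0$. For each player, with the first sum on the right taken over that player's pairs,

$$V(\varnothing;Y_t)-\sum_{u\le t}v_u(\varnothing)\le\sum_{(s,a)\in\Pi_t}R^*(s,a)+6km+\delta\sum_{\tau_j<t}\tau_j.$$

*Proof.* For $\tau(s)<t'\le t$, define

$$\Phi_{t'}(s)=V^{\Pi_{t'}}(s;Y_{t'})-V(s;Y_{\tau(s)})-\sum_{\tau(s)<u\le t'}v_u(s).$$

Let $a$ be an action attaining $V^{\Pi_{t'}}(s;Y_{t'})$, and put $\tau=\tau(s,a)<t'$. Let $C$ be the set of the player's infosets that immediately follow $(s,a)$. All of them open at time $\tau$. Let $g(y)$ be the contribution to the counterfactual value of $a$ from plays in which $(s,a)$ is the player's last move. By linearity,

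$$
\begin{aligned}
V^{\Pi_{t'}}(s;Y_{t'})
&=\Big[g(Y_\tau)+\sum_{s'\in C}V(s';Y_\tau)\Big]+\sum_{\tau<u\le t'}\Big[g(y_u)+\sum_{s'\in C}v_u(s')\Big]+\sum_{s'\in C}\Phi_{t'}(s')\\
&\le V(s;Y_\tau)+\sum_{\tau<u\le t'}v_u(s)+R^*(s,a)+\sum_{s'\in C}\Phi_{t'}(s').
\end{aligned}
$$

Consequently,

$$
\Phi_{t'}(s)\le R^*(s,a)+\sum_{s'\in C}\Phi_{t'}(s')+
\begin{cases}0&\text{if }\tau=\tau(s),\\ \Phi_\tau(s)+\ell_\tau(s)&\text{if }\tau>\tau(s).\end{cases}\tag{2}
$$

We claim that

$$\Phi_{t'}(s)\le\sum_{\substack{(s',a')\in\Pi_{t'}\\ s'\text{ at or below }s}}R^*(s',a')+\sum_{j:\ \tau(s)<\tau_j<t'}\ \sum_{s'\in I_j}\ell_{\tau_j}(s'),$$

where each $I_j$ is a possibly empty parallel family at or below $s$ whose members are open in $\Pi_{\tau_j}$. We argue by induction on the height of $s$ and then on $t'$, substituting the hypothesis into (2).

No pair is counted twice. Indeed, the bound for $\Phi_\tau(s)$ involves only $\Pi_\tau$, which contains neither $(s,a)$ nor any pair below it.

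Each expansion contributes one parallel family. Expansions before $\tau$ appear only in $\Phi_\tau(s)$. The expansion at $\tau$ contributes at most $\{s\}$. Later expansions appear only in the terms $\Phi_{t'}(s')$, and a union of parallel families below distinct members of $C$ is parallel. This proves the claim.

The left side of the lemma equals $\Phi_t(\varnothing)+\ell_t(\varnothing)$. Apply the claim and Lemma 9. ∎

**Proof of Theorem 3.** Add Lemma 10 for the two players. Their realized payoffs cancel, and Lemma 8 gives

$$t\,e(\bar\pi^t)\le\sum R^*(s,a)+16km+2\delta\sum_{\tau_j<t}\tau_j.\tag{3}$$

Pairs outside the last restricted game have zero counterfactual regret. For the other $N$ pairs, (1) gives $R^*\le3\sqrt{|A|t}$.

If $e(\bar\pi^t)>\epsilon$, then in (3) either one of the first two terms exceeds $\epsilon t/4$ or the third exceeds $\epsilon t/2$. Hence

$$t\le T_0+\frac{4\delta}{\epsilon}\sum_{\tau_j<t}\tau_j.$$

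Applying this successively at the expansion times yields $\tau_j\le T_0(1+4\delta/\epsilon)^{j-1}$. Applying it at $T$ proves the theorem. ∎

**Proof of Proposition 6.** Clipping preserves positive parts, so (1) still holds. Let $(\tau,\tau']$ be the iterations up to $T$ spent in one restricted game. All stored regrets start this interval nonnegative, so each pair accumulates regret at most $3\sqrt{|A|T}$ within it.

The regret against a pure strategy is the sum of the counterfactual regrets of the pairs it plays. The two players' regrets against the population during this interval therefore total at most $3X\sqrt{|A|T}$. By Lemma 9,

$$V(\varnothing;Y_{\tau'})\le V(\varnothing;Y_\tau)+V^{\Pi_{\tau'}}(\varnothing;Y_{\tau'}-Y_\tau)+6m.$$

Sum over the $k$ intervals and both players, and apply Lemma 8. ∎

### B.2 Lower Bounds

We now work in the game of Section 3.2. Write $\tau(\cdot)$ for the admission time of a row or column, and put $t_n=\tau(\rho_n)$. Let $x_u$ and $y_u$ be the distributions over rows and columns at iteration $u$. The *mass* of a column is the sum of its probabilities over the indicated iterations. We use four further quantities:

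- $z_u=b(x_u,y_u)$ is the base payoff of player 1.
- $g_u$ is the base payoff of $\mathsf{risk}$ followed by her current strategy at the second infoset.
- $\gamma_n$ is the mass of $c_n$ up to time $t_n$.
- $\omega_n\ge\gamma_n$ is the combined mass of $d_{n-1}$ and $c_n$ up to time $t_n$.

For $t\le t_K$, the column $c_K$ holds every admitted row below $\epsilon$, while $\rho_K$ earns at least $3\epsilon$ against every column. Thus $e(\bar\pi^t)>2\epsilon$, and it suffices to bound $t_K$ from below. We may assume that $t_K$ is finite. Two of the $4K$ members of the chain are admitted initially, so $k<4K$.

**Lemma 11 (Order).** Nothing after $\rho_n$ in the chain is admitted up to time $t_n$. For $n<K$, the first such admission is $d_n$ alone, and $t_n<\tau(d_n)<t_{n+1}$. The path oracle admits the entire chain in order, one member per expansion.

*Proof.* Consider the first row after the last admitted column. Against every admitted column, it is strictly better than all later rows. The same statement holds among risky rows.

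All columns after the last admitted row have equal base payoffs against the admitted rows. The first of them has the smallest toll, so it is strictly better for player 2 than the others.

A check can therefore admit no column beyond the first one after the last admitted row. A best response can admit no row beyond the first one after the last admitted column. The lazy rule can admit only a risky row, and none beyond the first risky row after the last admitted column. All claims follow by induction over checks. ∎

**Lemma 12 (Waiting).** We have $t_1\ge1/(40\epsilon)$. If $\lambda\ge5\epsilon$ and $n\ge2$, then $\omega_n\ge t_n/(22K)$. For the path oracle and $n\ge2$,

$$\gamma_n\ge\frac{t_n}{22M_n},\qquad\gamma_n\ge\frac15\,(\text{mass of }c_{n-1}\text{ up to }t_n)-\vartheta.\tag{4}$$

*Proof.* Let $w(\cdot)$ be player 2's cumulative strategy at the check $t_n$, and let $|w|\ge t_n$ be its total.

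At $t_1$ the second infoset is not yet open, so $\rho_1$ is a best response. Comparing it with $\sigma_0$ gives $5\epsilon|w|\ge w(d_0)/4\ge1/4$. Since $|w|\le t_1+2\vartheta\le2t_1$, the first claim follows.

Let $n\ge2$. If $\rho_n$ is admitted as a best response, comparing it with $\sigma_{n-1}$ gives

$$5\epsilon\,w(c_n)\ge\frac{\epsilon}{4M_n}\big(|w|-w(c_n)\big)+\epsilon\,w(c_{n-1}).$$

Hence $w(c_n)\ge t_n/(21M_n)$ and $w(c_n)\ge w(c_{n-1})/5$. Subtracting $\vartheta$ yields (4), and therefore also the bound on $\omega_n$.

Otherwise $\rho_n$ is admitted by the lazy rule, so against $w$ it beats $\rho_{n-1}$ by more than $\delta|w|\ge\lambda t_n/K$. It is better than $\rho_{n-1}$ only on $d_{n-1}$ and $c_n$, and there by at most $\lambda+5\epsilon\le2\lambda$. Thus $\omega_n\ge t_n/(2K)-2\vartheta\ge t_n/(22K)$. ∎

**Lemma 13 (Repayment).** Let $2\le n<K$. There is a first time $t_n^*\ge t_n$ with $Q_{t_n^*}(\mathsf{risk})>0$, and $t_n^*<\tau(d_n)$. If $\lambda\ge5\epsilon$, then

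$$\lambda\sum_{i=2}^n\omega_i\le12\epsilon\,t_{n+1}+\lambda\sqrt{t_{n+1}}.\tag{5}$$

*Proof.* At the check $\tau(d_n)$, the column $d_n$ is at least as good as $c_n$ against player 1's average $\bar x$. Among admitted rows, their base payoffs differ only on $\rho_n$. Thus

$$\epsilon^2/K^2\le(\lambda+5\epsilon)\bar x(\rho_n)\le\bar x(\rho_n).$$

Suppose that $\mathsf{risk}$ has probability zero throughout $(t_n,\tau(d_n)]$. Then the cumulative weight of $\rho_n$ is still $\vartheta$. The cumulative weight of $\mathsf{risk}$ is at most the total weight at the second infoset, so

$$\bar x(\rho_n)\le\vartheta/\tau(d_n)\le40\epsilon\vartheta<\epsilon^2/K^2.$$

This contradiction proves the first claim.

For (5), define for $t\ge t_1$

$$F_t=Q_t(\mathsf{risk})=\vartheta+\sum_{t_1<u\le t}(g_u-z_u),\qquad B_t=-\sum_{t_1<u\le t}z_u,\qquad\Psi_t=(F_t^+)^2+(B_t^+)^2.$$

Let $p_u$ be the probability of $\mathsf{risk}$ at iteration $u$. Safe rows have nonnegative base payoffs, and $\sigma_0$ is the only row up to $t_1$. Hence $z_u\ge p_ug_u$ and $B_t\le Q_t(\sigma_0)$. Regret matching then gives

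$$0\le F_{u-1}^+-p_u(F_{u-1}^++B_{u-1}^+)\le\sqrt{\Psi_{u-1}}.$$

Since $-\lambda\le g_u\le5\epsilon\le\lambda$,

$$\Psi_u\le\big(F_{u-1}^++(1-p_u)g_u\big)^2+\big(B_{u-1}^+-p_ug_u\big)^2\le\Psi_{u-1}+10\epsilon\sqrt{\Psi_{u-1}}+\lambda^2.$$

Starting from $\Psi_{t_1}=\vartheta^2$, induction yields $\sqrt{\Psi_t}\le\vartheta+5\epsilon t+\lambda\sqrt t$. At $t=t_n^*$ we have $F_t>0$, so

$$\sum_{t_1<u\le t}g_u=F_t-\vartheta-B_t\ge-2\vartheta-5\epsilon t-\lambda\sqrt t.$$

On the other hand, the masses $\omega_2,\dots,\omega_n$ lie on disjoint sets of columns. They were placed after $t_1$, at times when every admitted risky row paid $-\lambda$ on those columns. Therefore

$$\sum_{t_1<u\le t}g_u\le5\epsilon t-\lambda\sum_{i=2}^n\omega_i.\tag{6}$$

Combining the two bounds with $\vartheta\le\epsilon t$ and $t<t_{n+1}$ proves (5). ∎

**Proof of Theorem 5(a).** Note that $\min\{\delta,1/K\}\le4\lambda/K$. If $\lambda<5\epsilon$, the claimed bound is at most $e^{10c}\le2\le t_1$ for small $c$.

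Otherwise put $Z_n=t_2+\dots+t_n$. Lemmas 12 and 13 give

$$t_{n+1}\ge\min\Big\{\frac{\lambda Z_n}{528K\epsilon},\ \Big(\frac{Z_n}{44K}\Big)^2\Big\}.$$

For $n\ge K/2+1$ we have $Z_n\ge K/(80\epsilon)$. Since $\lambda\le1/4$, both terms are then at least $\eta Z_n$, where $\eta=\lambda/(40000K\epsilon)$. Thus $Z_{n+1}\ge(1+\eta)Z_n$ for these $n$, and

$$t_K\ge\frac{Z_K}{K}\ge\frac{(1+\eta)^{K/2-1}}{80\epsilon}\ge(1+\eta)^{K/2}.$$

The last step uses $\epsilon\le1/100$. ∎

**Proof of Theorem 5(b).** Here $\lambda=1/4$, and the chain is admitted in order. To avoid losing a factor $K$ at each stage, we show that player 2 spends at least half of each stall on the newest column.

*Claim.* If $2\le n<K$ and $\gamma_n\ge46^2n^5/\epsilon^2$, then $\gamma_{n+1}\ge\gamma_n/(312\epsilon)$.

Write $t=t_n^*$ and $J=(\tau(c_n),t]$. Let $\Gamma\ge\gamma_n$ be the mass of $c_n$ in $J$, and put

$$E=\sqrt{nt}+2\epsilon^2t/K.$$

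Up to time $t$, each infoset has at most $2n$ admitted actions and $|r_u|\le1/2$. By (1), all stored regrets are at most $\sqrt{nt}$. Hence every column's regret since admission, measured in base payoffs, is at most $E$. Since $t\ge\gamma_n$, the hypothesis and $\epsilon\le1/100$ give

$$E\le\frac{\epsilon t}{23M_n}.\tag{7}$$

*Step 1: the regret of $\sigma_{n-1}$ is not very negative when $J$ begins.* During $(\tau(d_{n-1}),\tau(c_n)]$, the column $d_{n-1}$ minimizes the base payoff of every admitted row among admitted columns. The terms $z_u-b(x_u,d_{n-1})$ are therefore nonnegative, and they sum to at most $E$. Throughout this interval,

$$b(x_u,d_{n-1})\le h(\sigma_{n-1})\le b(\sigma_{n-1},y_u).$$

Summing over the part after $\tau(\sigma_{n-1})$ shows that $Q_{\tau(c_n)}(\sigma_{n-1})\ge-E$. Since $Q_t(\sigma_{n-1})\le E$,

$$\sum_{u\in J}\big(b(\sigma_{n-1},y_u)-z_u\big)\le2E.\tag{8}$$

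*Step 2: the column $c_n$ has at least half of the mass in $J$.* The row $\rho_n$ has probability zero throughout $J$, so $b(x_u,c_n)\le0$ there. The regret bound for $c_n$ gives $\sum_Jz_u\le E$.

The row $\sigma_{n-1}$ earns $0$ against $c_n$ and at least $3\epsilon$ against every other admitted column. Thus (8) yields

$$|J|\le\Gamma+E/\epsilon,\qquad\sum_{u\in J}z_u\ge-2E.$$

By (4), $\tau(c_n)<t_n\le22M_n\Gamma$. Together with (7) and $M_n\ge4$, this gives

$$t=\tau(c_n)+|J|\le(22M_n+1)\Gamma+t/92.$$

Hence $t\le23M_n\Gamma$. By (7) again, $E\le\epsilon\Gamma$, and so $|J|\le2\Gamma$.

*Step 3: the stall is long.* Every risky row admitted before $t_n$ pays $-1/4$ against $c_n$, so $\sum_Jg_u\le5\epsilon|J|-\gamma_n/4$. Therefore

$$0<Q_t(\mathsf{risk})=Q_{\tau(c_n)}(\mathsf{risk})+\sum_{u\in J}(g_u-z_u)\le3E+5\epsilon|J|-\frac{\gamma_n}4\le13\epsilon\Gamma-\frac{\gamma_n}4.$$

Thus $\Gamma\ge\gamma_n/(52\epsilon)$. By (4), $\gamma_{n+1}\ge\Gamma/5-\vartheta\ge\Gamma/6$, which proves the claim.

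It remains to start the induction. By (4) and (5),

$$\frac{t_n}{88n^2}\le12\epsilon\,t_{n+1}+\frac{\sqrt{t_{n+1}}}4.$$

From $t_2\ge1/(40\epsilon)$ we obtain $t_3=\Omega(\epsilon^{-2})$ and $t_4=\Omega(\epsilon^{-3})$, with absolute constants. Hence $\gamma_4=\Omega(\epsilon^{-3})$ by (4).

Choose $\epsilon_0$ so small that the claim's hypothesis holds at $n=4$ and $1/(312\epsilon)\ge(5/4)^5$. The hypothesis then passes from each $n$ to $n+1$. We conclude that

$$t_K\ge\gamma_K\ge\gamma_4(312\epsilon)^{-(K-4)}\ge(c/\epsilon)^{K-1}$$

for a suitable absolute constant $c$. ∎

### B.3 Stochastic Regret Minimization

**Proof of Theorem 7.** For each pair, $Q_t-\vartheta-R_t$ is a martingale with increments at most $2\Lambda$, if we set it to zero before admission. By Azuma's inequality and a union bound, with probability at least $1-q$,

$$|Q_t(s,a)-\vartheta-R_t(s,a)|\le2\Lambda\sqrt{2t\log(4|S||A|t^2/q)}\tag{9}$$

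for all admitted pairs and all $t$. We work on this event.

(a) Lemmas 8–10 and inequality (3) hold for any sequence of strategies supported on the populations. By (1) and (9), $R^*(s,a)=\tilde O(\Lambda\sqrt{|A|t})$. The proof of Theorem 3 now gives the stated $T_0$.

(b) Lemmas 11 and 12, the existence of $t_n^*$, and (6) do not use exactness of the stored regrets. In the rest of the proof, constants may depend on $K$, $\Lambda$ and $q$. At $t=t_n^*$, we have $Q_t(\mathsf{risk})>0$, so (1) and (9) give

$$-\sum_{t_1<u\le t}g_u\le R_t(\sigma_0)-R_t(\mathsf{risk})\le O(t^{2/3}).$$

Combining this with (6) and Lemma 12 yields

$$t_{n+1}=\Omega\big(\min\{t_n/\epsilon,\ t_n^{3/2}\}\big).$$

Starting from $t_2=\Omega(\epsilon^{-1})$, we obtain $t_3=\Omega(\epsilon^{-3/2})$ and $t_4=\Omega(\epsilon^{-2})$. Every later step multiplies the time by $\Omega(1/\epsilon)$, so $t_K=\Omega(\epsilon^{-(K-2)})$. ∎
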